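\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Win}{\mathtt{WIN}}
\newcommand{\Lose}{\mathtt{LOSE}}
\newcommand{\Compete}{\mathtt{Compete}}
\newcommand{\Sweep}{\mathtt{Sweep}}
\newcommand{\Reduce}{\mathtt{Reduce}}

\begin{document}

\title{Stone Age Maximal Independent Set\\
in $O(\log n+\log^{1+\epsilon}\Delta)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stone age model, all nodes of an asynchronous network run the same
randomized finite state machine. Emek, Smula, and Wattenhofer showed that such
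a network can compute a maximal independent set in time $O(\log^2 n)$. We show
that for every fixed $\epsilon>0$ there is a stone age protocol whose run-time
is $O(\log n+\log^{1+\epsilon}\Delta)$, in expectation and with high
probability, on every $n$-node graph of maximum degree $\Delta$. The nodes
start in a common state, know neither $n$ nor $\Delta$, and count their
neighbors' messages only as zero, one, or many. The protocol never errs. With
a suitable $\epsilon$, it meets the $\Omega(\log n)$ lower bound on the class
of graphs of degree at most $2^{(\log n)^{1-\eta}}$, for any fixed
$0<\eta<1$.
\end{abstract}

\section{Introduction}

Computing a \emph{maximal independent set (MIS)} is a basic symmetry breaking
task in networks. With messages of logarithmic size it takes $O(\log n)$
rounds \cite{Luby,ABI}, and the same bound is attainable with single-bit
messages \cite{MRSZ} and even with beeps \cite{JSX}. The algorithms with small
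messages pay with memory: a node keeps a record for each incident edge, or a
counter that sets its probability of trying to join the MIS. This paper asks
how much time is lost when that memory is taken away as well.

\paragraph{Networked Finite State Machines.}
The \emph{networked finite state machines (nFSM)} model, also known as the
stone age model, is due to Emek, Smula, and Wattenhofer \cite{ESW}. All nodes
run one randomized automaton whose size does not depend on the network. A node
broadcasts letters of a fixed alphabet, and it can count the neighbors that
display a given letter only up to a constant \emph{bounding parameter} $b$.
The main algorithmic result of \cite{ESW} is an MIS protocol with run-time
$O(\log^2 n)$. It consists of $O(\log n)$ competitions, each of which lasts
$O(\log n)$ time.

\paragraph{Results.}
For every fixed $\epsilon>0$, we design an nFSM protocol with $b=2$ that
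computes an MIS in any $n$-node graph of maximum degree $\Delta$ with run-time
\[
O(\log n+\log^{1+\epsilon}\Delta)
\]
(Theorem~\ref{thm:main}). This is $o(\log^2 n)$ on all graphs if $\epsilon<1$.
Moreover, the overhead above $O(\log n)$ is additive and depends only on the
degree. Every nFSM protocol needs $\Omega(\log n)$ time already on a perfect
matching, so the bound is optimal for the graphs with
$\log\Delta\le(\log n)^{1/(1+\epsilon)}$. On the way, we obtain a protocol
with a local guarantee: in a synchronous execution, each node decides within
$(\log\Delta)^{O(1)}+O(\log(1/\delta))$ rounds with probability $1-\delta$,
whatever the size of the network (Theorem~\ref{thm:sweep}).

The protocol of \cite{ESW} uses $b=1$, whereas ours uses $b=2$. Our number of
states and hidden constants depend on $\epsilon$ and are very large. As in
\cite{ESW}, all nodes start in the same state; we make no claim of
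self-stabilization. We also prove no lower bound in terms of $\Delta$.

\paragraph{Related Work.}
To our knowledge, $O(\log^2 n)$ is the best published nFSM bound for general
graphs. Later work treats dynamic graphs \cite{EU} and self-stabilization
\cite{EK,GZ}. The two-state process of Giakkoupis and Ziccardi \cite{GZ}
stabilizes in $O(\Delta\log n)$ rounds, and in $O(\log n)$ rounds on graphs of
bounded arboricity. Brinker, Emek, and Louidor \cite{BEL} give a
self-stabilizing $O(\log^2 n)$ algorithm in a model with one automaton per
port. With unbounded memory, Ghaffari \cite{Ghaffari} achieves the local bound
$O(\log\Delta+\log(1/\delta))$. Khoury and Schild \cite{KS} show that deciding
all nodes takes $\Omega(\log n/\log\log n)$ rounds even with unbounded
messages.

Several of our ingredients have earlier sources. Competitions in which ranks
are revealed bit by bit appear in \cite{MRSZ,ESW}. Blelloch, Fineman, and Shun
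\cite{BFS} showed that the greedy MIS of a random sample reduces the remaining
degrees. Our nodes do not compute a greedy MIS, and Lemma~\ref{lem:sample} is
our substitute for that fact. Simulating many rounds on an oversampled
subgraph is the idea behind the sparsification of Ghaffari and Uitto
\cite{GU}. Our constant-depth stack of samples is analogous to Bennett's
checkpoints for reversing a computation \cite{Bennett}. A leader that stores
counters in other nodes appears in \cite{AAE,GN}. We also use shattering, and
the principle that a node with many low-degree neighbors is likely to be
eliminated, as in \cite{BEPS}.

\section{Model}

The network is an undirected graph $G=(V,E)$ with at most $n$ nodes and
degrees at most $\Delta$, where $n,\Delta\ge2$. We write $N(v)$ for the
neighborhood of $v$ and $N[v]=N(v)\cup\{v\}$, and $\log$ is to base $2$.

\paragraph{Execution.}
An nFSM protocol runs asynchronously against an oblivious adversary, and its
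run-time is measured in units of the longest step or message delay. Section~3
of \cite{ESW} shows that a protocol that assumes synchronous rounds, and
queries all letters at once, can be simulated in that setting with the same
$b$ and a constant multiplicative overhead. We therefore work in synchronous
\emph{rounds}. In each round a node learns, for every state, whether none,
one, or at least two of its neighbors are in that state. It then tosses $O(1)$
fair coins and moves to its next state.

\paragraph{Output.}
A node is \emph{live} until it irrevocably takes the status $\Win$ (in the
MIS) or $\Lose$. The states with one of these statuses are the output states,
so a decided node may go on serving its neighbors. A node $v$ is
\emph{covered} if $N[v]$ contains a winner. A protocol is correct if all nodes
decide with probability $1$ and the winners then always form an MIS.

\paragraph{Probabilistic Tools.}
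Many statements involve an integer $K$. It is always assumed to exceed a
sufficiently large constant and to satisfy $K\ge(\log n)^{1.005}$. An event is
\emph{negligible} if its probability is $e^{-\Omega(K)}$, so a union of
$(nK)^{O(1)}$ negligible events is negligible. The letter $\theta$ denotes a
positive constant small enough for all the exponential bounds below. Besides
Chernoff's bound, we use the following facts.
\begin{itemize}\itemsep0pt
\item[(F1)] In a graph of degree at most $d$, a node lies in at most
$(d+1)^{2m}$ connected sets of size at most $m$. (Walk around a spanning
tree.)
\item[(F2)] Give the nodes of a graph independent uniform ranks in $[0,1]$.
Deleting the local maxima and their neighbors deletes at least half of the
edges in expectation \cite{MRSZ}.
\item[(F3)] If changing one of $N$ independent variables changes a function of
them by at most $c$, then the function is at least $t$ below its mean with
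probability at most $e^{-2t^2/(Nc^2)}$ \cite{McDiarmid}.
\item[(F4)] Let $X=\sum_u I_u$ have mean $\mu$, where the indicators $I_u$ are
functions of independent variables and each variable affects at most $r$ of
them. Then $X\ge2\mu+rK$ and $X\le\mu/2-rK$ each have probability at most
$e^{-K}$. This follows from Markov's bound and Finner's inequality
$\E\prod_u f_u\le\prod_u(\E f_u^r)^{1/r}$ \cite{Finner}, applied to
$f_u=e^{\pm I_u/r}$.
\end{itemize}

A random sample remains random as long as its members seldom reveal
themselves. To state this, suppose that the nodes have independent private
coins which, among other things, make node $u$ a \emph{member} with
probability $p_u$. Write $p(A)=\sum_{u\in A}p_u$. A \emph{transcript} is
produced by asking the nodes yes/no questions. Each question is determined by
the transcript so far. Each answer is determined by the transcript so far and
the coins of the node that is asked. Non-members always say no.

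\begin{observation}\label{obs:silence}
Fix a transcript and a node set $A$. Suppose that every $u\in A$, conditioned
only on being a member, would say no to all its questions in this transcript
with probability at least $\sigma$. Then, conditioned on the transcript, $A$
contains at least $\sigma p(A)/2$ members, except with probability
$e^{-\sigma p(A)/8}$.
\end{observation}
\begin{proof}
The transcript imposes a separate condition on the coins of each node, so the
nodes remain independent. A node that said yes is a member. By Bayes' rule,
any other $u\in A$ is a member with probability at least $\sigma p_u$. Apply
Chernoff's bound.
\end{proof}

\section{Convenient Primitives}

This section collects the finite state routines from which the protocol is
built.

\paragraph{Local Steps.}
Nodes that start a procedure at different times can run it with the usual
synchronizer \cite{Awerbuch}. A node keeps its step number modulo $3$ and its
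last two messages. It executes step $s+1$ once all neighbors that take part
have executed step $s$. A node that drops out says so and is no longer waited
for. A step may itself be a procedure with its own step counter; the nesting
depth will be constant. If each step takes one round and node $u$ starts at
time $t(u)$, then $v$ executes step $s$ by time
\begin{equation}\label{eq:sync}
\max\{t(u):\dist(u,v)\le s\}+s .
\end{equation}

\paragraph{Tournaments.}
In a \emph{tournament} on a graph $H$, every node reveals a string of fair
bits, its \emph{rank}, one bit per local step. A node \emph{quits} if it shows
$0$ while a neighbor that has not yet quit shows $1$. It \emph{wins} once all
its neighbors have quit. The \emph{value} of a node is the position of the
first $0$ in its rank, so it equals $j\ge1$ with probability $2^{-j}$. A
\emph{finalist} is a node with no neighbor of larger value.

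Let $Z$ be the length of the longest common prefix of two out of $N$
independent ranks. Since $\Prob(Z\ge x)\le N^22^{-x}$, we have
\begin{equation}\label{eq:prefix}
\E\, e^{Z/2}=O(N^2).
\end{equation}

\begin{lemma}\label{lem:tournament}
(a) The winners are independent and include all local maxima of the rank.

(b) Every winner is a finalist. Every component of the subgraph induced by the
finalists contains a winner, and its winners are determined by its own ranks.

(c) Let $H$ have at most $n$ nodes and degree at most $2^{K^{1/4}}$, and put
$m=\lceil\sqrt K\rceil$. Outside a negligible event, the following holds for
every node $v$. There is a winner within distance $2m$ of $v$. Moreover, $v$
finishes at most $O(Z+1)$ rounds after the last node of a ball of radius
$O(m)$ around $v$ has started, where $Z$ refers to the ranks in that ball.
\end{lemma}
\begin{proof}
Adjacent nodes that have not quit have shown the same bits. This gives (a). It
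also shows that at any step, the largest rank in a component of the nodes that
have not quit belongs to a winner. A node cannot quit before its first $0$,
and it quits at that step exactly if it is not a finalist. When a finalist has
shown its first $0$, its only remaining neighbors are finalists. This gives
(b).

A given set of $m$ nodes agrees on $m$ bits with probability $2^{-m(m-1)}$. By
(F1), there are only $2^{o(K)}$ connected sets of that size. So, outside a
negligible event, the nodes that survive $m$ steps form components of fewer
than $m$ nodes. Start at $v$ and, whenever the current node quits during the
first $m$ steps, move to a neighbor that beat it. We reach one of these
components within $m$ moves, and it contains a winner.

For the timing, trace back from the last step of $v$, each time moving to the
preceding step (of the same node or a neighbor) that was completed last. This
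chain has $O(Z+1)$ links. It stays in one of the small components while the
step number exceeds $m$, and then makes at most $m$ more moves.
\end{proof}

\paragraph{Elections and Servers.}
An \emph{election} is a tournament among a set of \emph{candidates}, in which
two candidates are neighbors if their distance is at most $2$. Every node acts
as a relay for the candidates in its closed neighborhood. In each step it
reports whether one of those that have not quit shows $1$, and whether at
least two have not quit. (This uses $b=2$.) Candidates wait only for their
relays, and relays only for their candidates.

The winners are called \emph{servers}; they do not take the status $\Win$. No
node has two servers in its closed neighborhood, so a server can use $O(1)$
flags in each of its neighbors as private memory. It can clear or copy a set
of flagged neighbors, or test it for emptiness, in $O(1)$ rounds. It can also
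\emph{draw} exactly one node from such a set, by relaying a tournament in
which the set acts as a clique. By \eqref{eq:prefix}, the duration $D$ of a
draw from at most $N\ge2$ nodes satisfies $\E e^{\theta D}\le N^{O(1)}$.

A server that has \emph{recruited} $L$ neighbors can thus maintain a constant
number of counters of range $O(L)$. It can then execute a fixed program of
nested loops whose lengths are fixed polynomials in $L$ with nonnegative
integer coefficients, or values of its counters. It makes $O(1)$ draws per
instruction and never miscounts.

\paragraph{Certificates.}
In a \emph{certificate of length $L$} with respect to a node set $P$, every
node of $P$ draws a fresh value, one bit per step. Node $v$ \emph{passes} if
each of $1,\dots,L$ is the value of some neighbor.

\begin{observation}\label{obs:cert}
Let $v$ have $D$ neighbors in $P$. If $v$ passes, then $D\ge L$. The
probability that it fails is at most $L\exp(-D2^{-L})$. For any set $J$ of
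positive integers, all of $J$ occurs among the values of these neighbors with
probability at most $\prod_{j\in J}D2^{-j}$.
\end{observation}

The first and last assertions hold because different values require different
neighbors.

\section{Repeated Tournaments}

Procedure~$\Compete$ computes an MIS of a graph $H$ in \emph{phases}. In each
phase the live nodes hold a tournament with fresh ranks, the winners take
$\Win$, and their neighbors take $\Lose$. By (F2), it is negligible that more
than $K$ phases are needed.

We shall call this procedure on random samples of degree $K^{O(1)}$, where a
phase may take $\Theta(\log K)$ rounds. We cannot afford to lose this factor.
Our first goal is therefore to show that, after a short while, every phase
lowers the failure probability by a factor of $K^{\Omega(1)}$. Our second goal
is to show that the procedure also makes progress outside the sample.

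\paragraph{A Superexponential Tail.}
If a set has few outgoing edges per node, then its node of largest rank is
very likely to win. The next proof finds, near any long-lived node, a set that
has this property in most phases.

\begin{lemma}\label{lem:tail}
Let $H$ have degree at most $d$. Let $j,r$ be integers with
$\Lambda^2\le j\le r/2$, where $\Lambda=1+\ln((j+1)(d+1))$. Any $m$ nodes at
pairwise distance greater than $2j+2$ are all live after $r$ phases with
probability at most
\[
\left((d+1)^{2j}\,e^{r}\,(\Lambda^2/j)^{r/2}\right)^m .
\]
\end{lemma}
\begin{proof}
For a node set $A$, let $Y_i=Y_i(A)$ consist of the nodes of $A$ that are live
at the start of phase $i$, together with their live neighbors. These sets
decrease with $i$. Let $o_i(y)$ be the number of live neighbors of $y$ outside
$Y_i$. Phase $i$ is a \emph{miss} for $A$ if $Y_i$ is nonempty and its node of
largest rank is not a local maximum of the live graph. Given the past, this
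has probability
\[
q_i(A)=\sum_{y\in Y_i}\frac1{|Y_i|}\cdot\frac{o_i(y)}{|Y_i|+o_i(y)} .
\]
Any other phase with $Y_i\ne\emptyset$ decides a node of $A$. So if $|A|\le j$
and some node of $A$ survives $r$ phases, then $A$ has at least $r/2$ misses.

Fix an execution in which $v$ survives $r$ phases. We claim that some
connected set $A\ni v$ with $|A|\le j$ satisfies
$\sum_{i\le r}q_i(A)\le r\Lambda^2/j$. Let $\Psi(A)=\sum_{i\le r}\ln|Y_i(A)|$,
which lies in $[0,r\Lambda]$ whenever $v\in A$ and $|A|\le j+1$. Adding a node
$y\in Y_1$ keeps $A$ connected and increases $\Psi$ by
\[
\mathrm{gain}(y)\ge\sum_{i:\,y\in Y_i}\ln\Bigl(1+\frac{o_i(y)}{|Y_i|}\Bigr)
\ge\sum_{i:\,y\in Y_i}\frac{o_i(y)}{|Y_i|+o_i(y)} .
\]
As the $Y_i$ are nested,
$\sum_y\max_{i:\,y\in Y_i}1/|Y_i|\le1+\frac12+\dots+\frac1{|Y_1|}\le\Lambda$.
Hence $\sum_iq_i(A)\le\Lambda\max_y\mathrm{gain}(y)$. Start from $\{v\}$ and
add a node of maximum gain $j$ times. One of these gains is at most
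$r\Lambda/j$, and the set just before that addition proves the claim.

Now fix connected sets $A_1,\dots,A_m$ of size at most $j$, one around each of
the given nodes. In each phase their misses depend on disjoint sets of ranks.
For $a=j/\Lambda^2\ge1$, the quantity
\[
a^{\text{total number of misses}}\,
\exp\Bigl(-a\sum_{l}\sum_i q_i(A_l)\Bigr)
\]
is therefore a supermartingale. So the probability that every $A_l$ has at
least $r/2$ misses and satisfies the claim is at most $(a^{-r/2}e^r)^m$. Sum
over the choices of the sets using (F1).
\end{proof}

\begin{lemma}\label{lem:shatter}
Let $H$ have at most $n$ nodes and degree at most $K^8$. Outside a negligible
event, after $2\lceil K^{1/4}\rceil$ phases every component of the live graph
has at most $K^{51}$ nodes, and any two of its nodes are at distance
$O(K^{3/4}\log^3K)$ in $H$.
\end{lemma}
\begin{proof}
Take $j=\lceil\log^3K\rceil$, $r=\lceil K^{1/4}\rceil$, and
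$m=\lceil K^{3/4}\rceil$. Then $\Lambda^2/j\le1/100$, so the bound of
Lemma~\ref{lem:tail} is at most $2^{-rm}\le2^{-K}$. In a live component after
$r$ phases, choose a maximal set of nodes at pairwise distance greater than
$2j+2$ in $H$. This set is connected in the power $H^{4j+5}$, which has
$2^{o(K)}$ connected sets of size $m$. So, outside a negligible event, the
chosen set has fewer than $m$ nodes. This gives the distance bound, and it
shows that the component has $2^{O(\log^4K)}$ edges.

Consider a live component with $M\ge K^{50}$ edges. Changing one rank changes
the number of edges deleted in (F2) by at most $(K^8+1)^3$. By (F3), it is
negligible that more than $3M/4$ of the edges survive the next phase. So after
$r$ more phases, all components have fewer than $K^{50}$ edges.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\Compete$ start simultaneously on a graph with at most $K^{51}$ nodes.
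For every $x\ge\sqrt K$, it lasts more than $x$ rounds with probability
$e^{-\Omega(x)}$.
\end{lemma}
\begin{proof}
Let $r=\lfloor x/(C\log K)\rfloor$ for a large constant $C$. By
\eqref{eq:prefix}, the first $r$ phases last more than $x$ rounds with
probability at most $K^{O(r)}e^{-\theta x}=e^{-\Omega(x)}$. By
Lemma~\ref{lem:tail} with $j=\lceil K^{1/4}\rceil$, some node survives them
with probability at most $K^{O(j)}e^rK^{-r/10}=e^{-\Omega(x)}$.
\end{proof}

\paragraph{Progress Outside the Sample.}
An arbitrary MIS of a random sample need not reduce the degrees in the rest of
the graph. The one computed by $\Compete$ does.

\begin{lemma}\label{lem:sample}
Let $H$ have at most $n$ nodes, each of which is a member independently with
probability $q\in(0,1/2]$. Run $\Compete$ on the members. Outside a negligible
event, every uncovered node $v$ has at most $\frac89\deg_H(v)+2K^7/q$
uncovered neighbors.
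\end{lemma}
\begin{proof}
Let $h=\lceil\log K\rceil+1$. A non-member is \emph{pure} at the start of
phase $i$ if it is uncovered and, in the earlier phases, no neighbor of it was
a finalist of value at most $h$. At that moment, let $P_i(x)$ be the set of
pure neighbors of $x$, and let $d_i(x)$ be the number of its neighbors that
are live members.

\emph{Step 1: few pure nodes.} We show that for every node $x$ and every
$i\le K+1$,
\begin{equation}\label{eq:pure}
\E\bigl[\mathbf 1(x\text{ is uncovered at the start of phase }i)\,
2^{-d_i(x)}(1+q/4)^{|P_i(x)|}\bigr]\le1 .
\end{equation}
An outcome specifies the members and their ranks in all phases. Take an
outcome $\omega$ in which $x$ is uncovered at the start of phase $i$, and a
set $J\subseteq P_i(x)$. Extend $\omega$ by making the nodes of $J$ members,
with any ranks whose values in the first $K$ phases are at most $h$. Such
ranks have probability at least $1-K2^{-h}\ge1/2$ per node.

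Before phase $i$, every finalist of $\omega$ that is adjacent to $J$ has value
greater than $h$. So, before phase $i$, the two executions have the same
finalists and winners until a node of $J$ is a finalist. In the first phase in
which that happens, the finalists outside $J$ are still those of $\omega$, and
none of them is adjacent to a finalist in $J$. By
Lemma~\ref{lem:tournament}(b), some neighbor of $x$ wins in that phase, and
all neighbors of $x$ that do so belong to $J$.

Consider the following randomized decoder. While some neighbor of $x$ wins
before phase $i$, it deletes from the sample the neighbors of $x$ that win in
the earliest such phase, and reruns the execution. It then deletes,
independently with probability $1/2$, each neighbor of $x$ that is a live
member at the start of phase $i$. On our extension, the loop deletes only
nodes of $J$, by the previous paragraph applied to the subsets of $J$. So the
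decoder deletes exactly $J$ with probability at least $2^{-d_i(x)-|J|}$. On a
random outcome, it therefore deletes exactly $J$ with probability at least
\[
\E\bigl[\mathbf 1(x\text{ is uncovered at the start of phase }i,\
J\subseteq P_i(x))\,(q/2)^{|J|}\,2^{-d_i(x)-|J|}\bigr].
\]
Summing over $J$ gives \eqref{eq:pure}. By Markov's bound and
$\ln(1+q/4)\ge q/5$, outside a negligible event every uncovered $x$ satisfies
\begin{equation}\label{eq:pure2}
|P_i(x)|\le5(d_i(x)+K)/q\qquad(i\le K+1).
\end{equation}

\emph{Step 2: one phase.} Fix $v$ and condition on a history before phase $i$
that satisfies \eqref{eq:pure2}. Call a live member $x$ \emph{light} if
$d_i(x)\le K^2$, and \emph{heavy} otherwise. It is negligible that a heavy
member is a finalist of value at most $h$, since
$(1-2^{-h})^{K^2}\le e^{-K/4}$.

Condition also on the values of the heavy members. For $u\in P_i(v)$, let
$A_u$ be the event that $u$ has a light finalist neighbor. Let $A'_u$ be the
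event that $u$ has a light neighbor whose value is a strict local maximum; in
that case $u$ gets covered. Fix an order on the nodes. Raising by one the
value of the first light finalist neighbor of $u$ maps $A_u$ into $A'_u$ and
halves probabilities. The map is injective, because in the image the raised
node is the first light neighbor of $u$ that is a strict local maximum. Hence
$\Prob(A_u)\le2\Prob(A'_u)$.

By \eqref{eq:pure2}, the value of a light member affects these events for at
most $(K^2+1)\cdot10K^2/q\le K^5/q$ nodes $u$. Let $X$ and $X'$ count the
events $A_u$ and $A'_u$ that occur. By (F4), outside a negligible event,
\[
X\le2\E X+K^6/q\le4\E X'+K^6/q\le8X'+9K^6/q .
\]

\emph{Step 3: summing up.} We may assume that all members are decided after
$K$ phases. Let $v$ be uncovered, with $R$ uncovered neighbors. By
\eqref{eq:pure2}, at most $5K/q$ of them are still pure. Each of the others is
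counted by $X$ in some phase. The counts $X'$ add up to at most
$\deg_H(v)-R$. Thus $R\le5K/q+8(\deg_H(v)-R)+9K^7/q$, which gives the lemma.
\end{proof}

\section{MIS in Graphs of Moderate Degree}

In this section we design Procedure~$\Sweep$, which decides each node of a
graph $H$ in time polylogarithmic in the maximum degree, with an exponential
tail. It calls $\Compete$ on samples whose density repeatedly doubles. Servers
count the coin tosses that define the samples.

\paragraph{The Protocol.}
At the outset, every node becomes \emph{loud} with probability $1/2$. The
procedure then goes through \emph{epochs} $L=1,2,4,\dots$. All nodes are
candidates of epoch $1$. The \emph{players} of an epoch are its candidates and
their neighbors, and all other nodes drop out. The players of epoch $L$
execute the following program in local steps.
\begin{enumerate}\itemsep0pt
\item Run $L^{18}$ certificates of length $2L$ with respect to the loud nodes.
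The candidates that fail at least one form the \emph{class} $C_L$. The other
candidates, live or not, are the candidates of epoch $2L$.
\item For $h=2L,\dots,1$, repeat twelve times: every live node of $C_L$ tosses
$h$ coins, and those that see only heads run $\Compete$ among themselves. In a
\emph{last call}, all live nodes of $C_L$ run $\Compete$. After each call, the
live neighbors of the winners take $\Lose$.
\item The candidates of epoch $2L$ hold an election. Each new server then
recruits $2L$ neighbors, one per instruction.
\end{enumerate}
The program of epoch $1$ is built into the automaton. The instructions of a
later epoch are generated by the servers elected for it, which have enough
neighbors by Observation~\ref{obs:cert}. Any other player copies the next
instruction from a neighbor that has executed it. All servers generate the
same sequence, and every player is connected to a server through players. So
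no conflict or deadlock can arise. Epoch $L$ decides all of $C_L$, and no
epoch $L>n$ has candidates. Hence $\Sweep$ computes an MIS of $H$.

\paragraph{Sparse Samples.}
We first bound the degrees inside the calls.

\begin{lemma}\label{lem:sparse}
Let $H$ have at most $n$ nodes. Outside a negligible event, every call of
$\Compete$ is made on a graph of degree at most $K^8$.
\end{lemma}
\begin{proof}
A neighbor is loud and draws a given value $j\le2L$ with probability at least
$2^{-2L-1}$. So it is negligible that a node of degree above $K2^{2L+1}$
belongs to $C_L$. We claim that before the calls with parameter $h$, the live
part of $C_L$ induces a graph of degree at most $72K^72^h$, where $h=0$ stands
for the last call. This holds for $h=2L$. By Lemma~\ref{lem:sample}, twelve
calls reduce the bound to
\[
(8/9)^{12}\cdot72K^72^h+9\cdot2K^72^h\le72K^72^{h-1}.
\]
The expected degrees in every sample are thus at most $72K^7$, and Chernoff's
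bound completes the proof.
\end{proof}

The next lemma is needed in Section~\ref{sec:general}, where $\Sweep$ itself
is run on a sample.

\begin{lemma}\label{lem:residual}
In a graph with at most $n$ nodes, let each node $u$ be a member independently
with probability $p_u$. Run $\Sweep$ to its end on the members. Outside a
negligible event, the uncovered neighbors of every uncovered node have total
weight $p(\cdot)$ at most $K^{28}$.
\end{lemma}
\begin{proof}
Suppose that $K^{26}$ neighbors of a node $v$ take part in a call of degree at
most $K^8$. Then $\Omega(K^{10})$ of them have disjoint closed neighborhoods
in that call. These are local maxima in the first phase independently, each
with probability at least $1/(K^8+1)$. So it is negligible that $v$ remains
uncovered.

Now fix all ranks and certificate values in advance. Consider the transcript
that records who is loud and who takes part in each call. The loud nodes and
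the certificate values assign a class to every node, member or not. Let $A_L$
be the set of neighbors of $v$ in class $L$ that are uncovered just before the
last call of epoch $L$. It is determined by the transcript up to that moment,
and its members all take part in that call. A member of $A_L$ has said no
throughout with prior probability at least
$\sigma=\frac12\prod_{h\ge1}(1-2^{-h})^{12}>0$. By
Observation~\ref{obs:silence}, it is negligible that
$p(A_L)\ge2K^{26}/\sigma$ while $A_L$ has fewer than $K^{26}$ members.

Together with Lemma~\ref{lem:sparse}, this shows that $p(A_L)=O(K^{26})$ for
all $L$ if $v$ remains uncovered. There are at most $1+\log n$ classes.
\end{proof}

\paragraph{Accounting.}
It remains to bound the delays that are caused by waiting for other nodes.

\begin{theorem}\label{thm:sweep}
There is a constant $C$ with the following property. Let $\Sweep$ start
simultaneously on a graph of any size and of degree at most $2^\lambda$, where
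$\lambda\ge1$. For every $T\ge C\lambda^{100}$, a given node is live after $T$
rounds with probability $e^{-\Omega(T)}$.
\end{theorem}
\begin{proof}
The state of the node at time $T$ depends only on the ball of radius $T+1$
around it, so we may assume that $\log n=O(\lambda T)=O(T^{1.01})$. Take
$K=\lceil T^{1.02}\rceil$.

Let $L$ be the first epoch with $L\ge K^{1/20}$, and note that $L\ge2\lambda$.
By Observation~\ref{obs:cert} with $J=\{L+1,\dots,2L\}$, a node passes one
certificate of this epoch with probability at most $2^{-L^2/2}$. It passes all
of them with probability at most $2^{-L^{20}/2}$. So, outside a negligible
event, this epoch is the last. Up to its end, the program has $O(K^{0.95})$
instructions and makes $O(K^{0.05})$ calls and elections.

Cut the program up to that point into consecutive \emph{pieces} of the three
kinds listed below. Let $t_s(v)$ be the time by which $v$ has finished piece
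$s$ or dropped out. We define a number $\rho_s\ge1$ and random variables
$D_s(v)$, determined by the coins of pieces $1,\dots,s$, such that
\[
\E\bigl[e^{\theta D_s(v)}\mid\text{coins of earlier pieces}\bigr]
\le2^{O(\lambda\rho_s)}
\]
and, outside a negligible event,
\[
t_s(v)\le\max\{t_{s-1}(u):\dist(u,v)\le\rho_s\}+D_s(v).
\]
Note that a ball of radius $\rho$ has at most $2^{2\lambda\rho}$ nodes.

\emph{An election, or one of the first $2\lceil K^{1/4}\rceil$ phases of a
call.} Lemma~\ref{lem:tournament}(c) and \eqref{eq:prefix} give both bounds
with $\rho_s=O(\sqrt K)$.

\emph{The rest of a call.} Let $D_s(v)$ be the duration of $\Compete$ on the
live component of $v$ if that component were to start simultaneously. Set
$D_s(v)=0$ if there is no such component or if it has more than $K^{51}$
nodes. Lemmas \ref{lem:shatter}, \ref{lem:small}, and \ref{lem:sparse} give
both bounds with $\rho_s=O(K^{3/4}\log^3K)$.

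\emph{A stretch of $N$ instructions of one epoch, between calls or elections.}
By Lemma~\ref{lem:tournament}(c), outside a negligible event every player is
within distance $O(\sqrt K)$ of a server, measured through players. (In epoch
$1$, regard all nodes as servers.) To execute instruction $i$, a player needs
three things: instruction $i-1$ at itself and its neighbors; instruction $i$
at a neighbor that is closer to a server, unless it is a server itself; and
its own $O(1)$ draws, if any. Trace these dependencies back. At most $N$ links
lower the instruction number, and each of them raises the distance to the
servers by at most one. All other links lower that distance. So the chain has
at most $\rho_s=2N+O(\sqrt K)$ links and never repeats a node--instruction
pair. Let $D_s(v)$ be the maximum, over the $2^{O(\lambda\rho_s)}$ chains of
this kind, of the number of links plus the time of the draws along the chain.
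Draws use fresh coins, which gives the moment bound.

Adding up,
\[
\sum_s\rho_s=O(K^{0.95})+O(K^{0.05})\cdot O(K^{3/4}\log^3K)=O(T^{0.97}).
\]
If the given node is live at time $T$ and no negligible event occurs, then
$\sum_sD_s(v_s)>T$ for some sequence $(v_s)$ that ends at this node and
satisfies $\dist(v_{s-1},v_s)\le\rho_s$. By Markov's bound and a union bound
over the sequences, this has probability at most
$2^{O(\lambda T^{0.97})}e^{-\theta T}=e^{-\Omega(T)}$.
\end{proof}

\section{MIS in Arbitrary Graphs}\label{sec:general}

We now turn to the main result. We may assume that $G$ is connected. Fix
$\epsilon>0$ and an integer $k\ge2$ such that
\begin{equation}\label{eq:k}
a:=k^2+202k+1<(1+\epsilon)(k^2+2k).
\end{equation}
From here on, constants may depend on $k$.

\paragraph{Outline of the Main Ideas.}
The protocol has two stages. The first reduces the degrees until
Theorem~\ref{thm:sweep} is fast enough, and the second runs $\Sweep$. Drawing
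a sample of density $1/\Delta$ takes $\log\Delta$ coin tosses, which is too
slow to be done before every competition. The first stage therefore keeps
nested samples $S_k\supseteq\dots\supseteq S_0$, redraws each one many times
from the next larger one, and runs $\Sweep$ on $S_0$ for a limited time.

The schedule again comes from servers. Waiting for all of them would be too
slow when $\Delta$ is large, so the nodes now follow whichever server is
fastest. The resulting clock is irregular. We handle this by charging every
failure to the number of rounds that it actually took.

\subsection{The Protocol}

\paragraph{The Two Stages.}
A node is \emph{active} if it is live and has not \emph{retired}. The first
stage consists of \emph{units}, defined below, in which nodes may decide or
retire. Node $v$ \emph{leaves} the first stage as soon as $N[v]$ contains no
active node and $v$ is not in the middle of a unit. It takes no part in later
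units, but it continues to serve the clock. Once $v$ and all its neighbors
have left, $v$ takes $\Lose$ if it is live and has a winning neighbor. If it
is still live, it runs $\Sweep$ in local steps with the other such nodes. The
second stage has no effect on the first.

\paragraph{The Clock.}
The program of the first stage is as follows: for $B=2,4,8,\dots$, execute $B$
units with parameter $B$, and then increase the number of recruits to $2B$.
The part with $B=2$ is built into the automaton.

The program is started anew in each \emph{generation}. All nodes enter
generation $1$ at time $0$. On entering a generation, a node abandons any unit
in progress, and the active nodes start an election as candidates. A server
that is elected before it has received any instruction of this generation
becomes a \emph{source}. The nodes then obey the following rules.
\begin{itemize}\itemsep0pt
\item A source prepares the next instruction, taking at least three rounds,
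and issues it as the next \emph{tick}.
\item A node that sees the next tick at a neighbor copies it. A source that
has to copy a tick, because it is not ready to issue it, ceases to be a
source.
\item A source that runs out of neighbors while recruiting enters the next
generation, at least three rounds after its last tick. A node that sees a
neighbor in the next generation follows immediately.
\end{itemize}
Ticks and generations advance one hop per round, so it suffices to store their
numbers modulo $3$. A node executes an instruction when it gets the tick,
using the messages of its neighbors from the previous tick.

\paragraph{The Units.}
For the parameter $B$, define
\[
g_j=B^{(j+1)k},\qquad U_j=B^{201k+j(k+1)},\qquad
M_j=\frac{U_{j-1}}{B\,g_{j+1}}=B^{198k+j-2}.
\]
At the first tick of a unit, the live nodes with a winning neighbor take
$\Lose$. The remaining live nodes form the set $S_k$. (Nodes that have left
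are ignored throughout the unit.) The unit then executes $\Reduce_k$. It ends
with $U_k/B^3$ certificates of length $B^2$ with respect to the live nodes. An
active node that fails one of them retires.

Procedure~$\Reduce_0$ is a \emph{window} of $U_0$ idle ticks. During the
window, the live nodes of $S_0$ run $\Sweep$ among themselves in local steps,
at the speed of the rounds and not of the ticks. At the end of the window they
abandon $\Sweep$, and the live neighbors of the winners take $\Lose$.

For $1\le j\le k$, Procedure~$\Reduce_j$ consists of $B^{k+1}$
\emph{iterations}. An iteration empties $S_{j-1}$, performs $M_j$
\emph{probes}, and executes $\Reduce_{j-1}$. In a probe, every live node of
$S_j$ draws a fresh value, one bit at a time. With $g=g_j$, the following is
done for $h=g+1,\dots,2g+3g_{j+1}$.
\begin{itemize}\itemsep0pt
\item The live nodes of $S_j$ whose value is $h$ are \emph{marked} at $h$.
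Such a node takes $\Win$ if no neighbor is marked at $h$, and its live
neighbors then take $\Lose$.
\item A live node of $S_j$ is \emph{free} at $h$ if it has not been marked so
far in this probe and no neighbor is marked at $h$. At the first $h$ at which
it is free, it joins $S_{j-1}$ with probability $2^{-B}\min\{1,2^{2g-h}\}$.
\end{itemize}
To realize this probability, the node tosses $B$ separate coins at the start
of the probe and one more at every $h>2g$ up to the one at which it is free.
It joins if all of them show heads.

A probe takes $O(g_{j+1})$ ticks, so the probes of an iteration take
$O(U_{j-1}/B)$ ticks. Thus $\Reduce_j$ takes $\Theta(U_j)$ ticks. The $B$
units with parameter $B$ take $\Theta(B^a)$ ticks, and at least $B^a$.

\paragraph{Correctness.}
A node takes $\Lose$ only next to a winner. Adjacent nodes cannot both win in
one step of a probe or in one execution of $\Sweep$, even an abandoned one.
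Before a node takes part in another of these, it has seen the status of all
neighbors that won earlier. This also holds across generations, because the
first tick reaches a node at least three rounds after it has entered the
generation. So if all nodes are decided, the winners form an MIS.

\subsection{Analysis of the Clock}

Fix a generation and condition on the times and states in which the nodes
enter it. We analyze its \emph{idealized} version, in which a source that runs
out of neighbors is given imaginary ones and no further generation starts.
Since a new generation spreads one hop per round, the real and the idealized
executions agree at every node until it enters the next generation.

Let $F_v(0)$ be the time at which $v$ enters the generation, and let $F_v(i)$
be the time at which it gets tick $i$. By \emph{the clock} we mean the
election together with the preparation times of all ticks. It is independent
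of the coins used in the units. The \emph{history up to tick $i$} consists of
the election, the preparation times of ticks $1,\dots,i$, and everything the
nodes did in the units up to their respective ticks $i$.

\begin{lemma}\label{lem:ticks}
Suppose that the generation has a candidate. Then
$|F_u(i)-F_v(i)|\le\dist(u,v)$ and $F_v(i+1)\ge F_v(i)+3$ for all $i\ge0$. For
$i\ge1$,
\[
\E\bigl[e^{\theta(F_v(i+1)-F_v(i))}\mid\text{history up to tick }i\bigr]
\le B^{O(1)},
\]
except that the bound is $(B\Delta)^{O(B)}$ if tick $i+1$ involves recruiting.
\end{lemma}
\begin{proof}
For $i\ge1$, the time $F_v(i)$ is the minimum, over the sources $y$, of
$\dist(y,v)$ plus the time at which $y$ would issue tick $i$. This gives the
first two assertions. A source $y$ that attains the minimum issues tick $i$
itself, since otherwise the triangle inequality would give a smaller value. So
$y$ is still a source after tick $i$, and $F_v(i+1)-F_v(i)$ is at most its
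preparation time for tick $i+1$. The history determines $y$, and the
preparation uses fresh coins. It consists of $O(1)$ draws from $O(B)$ nodes,
or of $O(B)$ draws from at most $\Delta+2B$ nodes when recruiting.
\end{proof}

We treat recruiting as a separate tick between units.

\begin{lemma}\label{lem:first}
Let $v$ be a candidate. There is a variable $W$, determined by the coins of
the election and of the first tick, such that
$\E e^{\theta W}\le\exp(O(\log\Delta+\sqrt K\log K))$ and, outside a
negligible event, $F_v(1)-F_v(0)\le W$.
\end{lemma}
\begin{proof}
Starting from $v$, move to a candidate of larger value within distance $2$ for
as long as there is one. We end at a finalist $x$ of some value $y$, with
$\dist(v,x)\le2y$. If $y>s$, then a value above $s$ is among the first
$(s+1)(\Delta+1)^2$ values that we inspect. Hence
$\Prob(y>s)\le(s+1)(\Delta+1)^22^{-s}$.

The maximum of at most $n$ values is attained more than $K$ times with
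probability $O(2^{-K}\log n)$. Indeed, reveal the ranks bit by bit until each
has shown a $0$. This takes $O(\log n)$ steps in expectation, and in a step
with more than $K$ remaining ranks, all show $0$ with probability below
$2^{-K}$. So, outside a negligible event, the finalists form a graph of degree
at most $K$ in the election.

Given the values, the remaining bits of the finalists define a fresh
tournament on this graph. By Lemma~\ref{lem:tournament}(c), outside a
negligible event it has a winner $x'$ within $2m$ hops of $x$, where
$m=\lceil\sqrt K\rceil$. Let $Z$ be the longest common prefix of the remaining
bits among the $K^{O(m)}$ finalists within $2m+1$ hops of $x$, and set $Z=0$
if the degree bound fails. Then $x'$ is elected within $O(y+Z)$ local steps.
By \eqref{eq:sync}, this happens by time $F_{x'}(0)+O(y+Z)$. The first tick
belongs to the built-in part of the program, so we may take $W=O(y+m+Z)$. The
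moment bound follows from \eqref{eq:prefix}.
\end{proof}

\begin{lemma}\label{lem:generations}
At most $1+\log T$ generations start by time $T$.
\end{lemma}
\begin{proof}
Let $\beta_\gamma$ be the smallest parameter $B$ after whose units some source
starts generation $\gamma+1$. The ticks of a source travel ahead of the
generation that it starts. So every node completes the units with parameter
$\beta_\gamma$ before it enters generation $\gamma+1$. Each candidate of that
generation has thus passed a certificate of length
$\beta_\gamma^2\ge2\beta_\gamma$, and it has at least that many neighbors.
Hence $\beta_{\gamma+1}\ge2\beta_\gamma$. It follows that generation
$\gamma+1$ cannot start before time $\beta_\gamma\ge2^\gamma$.
\end{proof}

\subsection{Analysis of a Unit}

Consider a unit of an idealized generation. Assume that its parameter $B$
exceeds a sufficiently large constant and that $2^B\ge\log^2n$. In this
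subsection, $K=2^B$.

\paragraph{Rare Events.}
Consider a segment of $U$ ticks of the unit, and let $\tau(v)$ be the number
of rounds that it lasts at $v$. An event $\mathcal E$ is \emph{rare at $v$}
for this segment if
\[
\E\bigl[e^{\theta\tau(v)}\mathbf 1_{\mathcal E}\mid
\text{history before the segment}\bigr]\le\exp\bigl(O(U\log B/B)\bigr).
\]
By Lemma~\ref{lem:ticks}, the same expectation without the indicator is
$\exp(O(U\log B))$, and $|\tau(u)-\tau(v)|\le2\dist(u,v)$. This gives three
rules.
\begin{itemize}\itemsep0pt
\item[(R1)] An event is rare if its probability is $e^{-\Omega(UB)}$ given the
history and the entire clock. This includes events that are negligible under
that conditioning.
\item[(R2)] A union of $e^{O(U/B)}$ events, each rare at a node within
distance $2$ of $v$, is rare at $v$.
\item[(R3)] A rare event stays rare if the segment is extended by $O(U/B)$
ticks at either end.
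\end{itemize}

\paragraph{Free Neighbors.}
A node of high degree might have many neighbors that join $S_{j-1}$ with a
large probability. The winners of the probes eliminate such nodes.

\begin{lemma}\label{lem:free}
Outside a negligible event, every node that is live after step $h$ of a probe
has at most $4K^22^h$ neighbors that are free at $h$.
\end{lemma}
\begin{proof}
Condition on the marks before step $h$. Let $X$ be the set of live nodes of
$S_j$ that are still unmarked in this probe. They are marked at $h$
independently, with a common probability $\pi\ge2^{-h}$. It is negligible that
a node with more than $K/\pi$ neighbors in $X$ is free.

Fix $v$. Call a set $M\subseteq X$ of marks \emph{bad} if no neighbor of $v$
wins, and the set $Y$ of free neighbors of $v$ has at least $4K^2/\pi$ nodes,
each with at most $K/\pi$ neighbors in $X$. Since $K(K/\pi+1)\le|Y|/2$, the
set $Y$ then has at least $(|Y|/2)^K/K!$ independent subsets $J$ of size $K$.
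If the marked set is $M\cup J$, the winners in $N(v)$ are exactly the nodes of
$J$. So different pairs $(M,J)$ give different sets $M\cup J$. For each bad
$M$, the total probability of these sets is at least
$\Prob(M)\,(2K^2)^K/K!\ge2^K\Prob(M)$. The bad sets therefore have total
probability at most $2^{-K}$.
\end{proof}

\paragraph{Degree Reduction.}
Let $d_j(v)$ be the current number of live neighbors of $v$ in $S_j$. The node
$v$ itself need not belong to $S_j$.

\begin{lemma}\label{lem:reduce}
Let $1\le j\le k$. Suppose that $d_j\le2^{3g_{j+1}}$ at all live nodes when
$\Reduce_j$ starts. Then, for every $v$, the event that $v$ ends the procedure
live and with $d_j(v)>2^{30jB}$ is rare at $v$.
\end{lemma}
\begin{proof}
We use induction on $j$ and write $g=g_j$. Consider first a single iteration
and a live node $v$. Let $D$ be the maximum of $d_j$ over $v$ and its live
neighbors in $S_j$ at the start of the iteration. The iteration \emph{fails at
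$v$} if $v$ ends it live and with
\[
d_j(v)>\max\{D2^{-g/2},\,2^{30jB}\}.
\]
We show that this is rare at $v$, and we may assume that $D\ge1$. Let $p_u$ be
the probability, given the values drawn in the probes, that $u$ is a live node
of $S_{j-1}$ after the probes. Given those values, these events are
independent.

\emph{(i) The new sample is sparse.} By Lemma~\ref{lem:free}, outside a
negligible event, every node $x$ that is live after the probes has
\[
p(N(x))\le M_j\cdot4g_{j+1}\cdot4K^22^{2g}\le2^{3g-2}.
\]
By Chernoff's bound, outside a further negligible event, $d_{j-1}\le2^{3g}$ at
all live nodes. We assume this below.

\emph{(ii) The sampling probabilities are not too small.} Let $u\in S_j$ be a
live neighbor of $v$, and let $h_0=\max\{g,\lceil\log D\rceil\}$. By
Observation~\ref{obs:cert}, all integers in $(h_0+g/2,\,h_0+g]$ are values of
neighbors of $u$ in a given probe with probability at most $2^{-g^2/4}$. This
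happens in all probes with probability at most $2^{-M_jg^2/4}$, and
$M_jg^2=U_{j-1}B^{jk-1}\ge U_{j-1}B$. There are at most
$2^{3g_{j+1}}=e^{O(U_{j-1}/B)}$ choices of $u$. So, by (R1) and (R2), outside
a rare event every such $u$ that stays live and is never marked in the probes
is free at some $h\le h_0+g$ in some probe. It then has
\[
p_u\ge2^{-B}2^{g-h_0}\ge2^{-B}\min\{1,\,2^g/(2D)\}.
\]
A value exceeds $g$ with probability $2^{-g}$. So, outside a negligible event,
at most $2DM_j2^{-g}+K$ neighbors of $v$ are marked in the probes.

\emph{(iii) Little weight survives.} Let $A$ be the set of neighbors of $v$ in
$S_j$ that are live at the end of the iteration. We claim that it is rare for
$v$ to be live at the end with $p(A)>2^{(30j-2)B}$.

Suppose that $j=1$. Let $x$ be a live node of $S_0$ that lies in $N[v]$ or is
adjacent to a live neighbor of $v$ in $S_1$. There are
$2^{O(g_2)}=e^{O(U_0/B)}$ such nodes. Let the window last $\tau(x)$ rounds at
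$x$. Both of its ends travel one hop per round. So by \eqref{eq:sync}, $x$
simulates at least $\tau(x)/2-O(1)$ rounds of $\Sweep$ before it abandons the
procedure. By (i) and Theorem~\ref{thm:sweep}, given the clock, $x$ remains
undecided with probability at most $\exp(-\theta\tau(x)+O(g_1^{100}))$. Since
$g_1^{100}\le U_0/B$, this event is rare at $x$. By (R2) and (R3), outside an
event that is rare at $v$, all such nodes $x$ decide. In that case, $v$ and
its neighbors in $S_1$ stay live only if the complete execution of $\Sweep$
leaves them uncovered. Lemma~\ref{lem:residual} then bounds $p(A)$ by
$K^{28}=2^{28B}$, outside a negligible event.

Suppose that $j\ge2$. By (i), the inductive hypothesis, and (R3), it is rare
that $v$ stays live while $A$ contains more than $2^{30(j-1)B}$ nodes of
$S_{j-1}$. Now condition on the clock, on the values in the probes of this
iteration, and on all coins used inside $\Sweep$. Regard the live nodes of
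$S_{j-1}$ as members. Consider the transcript of $\Reduce_{j-1}$ that records
who is marked at each step of each probe and who takes part in each window. It
determines all winners, and hence $A$. Whatever the transcript, a member says
yes at some point with probability at most $B^{O(1)}2^{-B}\le1/2$. By
Observation~\ref{obs:silence}, it is negligible that $p(A)>2^{(30j-2)B}$ while
$A$ contains at most $2^{30(j-1)B}$ members. This proves the claim.

Outside the events excluded in (i)--(iii), a node $v$ that stays live ends the
iteration with
\[
d_j(v)\le2DM_j2^{-g}+K+2^{(30j-1)B}\bigl(1+2D2^{-g}\bigr)
\le\tfrac12D2^{-g/2}+\tfrac12\,2^{30jB},
\]
where we used $g\ge B^{2k}$. So failure at $v$ is rare at $v$.

It remains to combine the $R=B^{k+1}$ iterations. Suppose that $v$ ends the
procedure live and with $d_j(v)>2^{30jB}$. Put $v_R=v$, and let $v_{r-1}$ be a
node that attains the maximum $D$ for $v_r$ in iteration $r$. Let $D_r$ be the
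value of $d_j(v_r)$ after $r$ iterations. Then
\[
2^{3g_{j+1}}\ge D_0\ge D_1\ge\dots\ge D_R>2^{30jB},
\]
and $D_r\le D_{r-1}2^{-g/2}$ unless iteration $r$ fails at $v_r$. So all but
at most $6g_{j+1}/g=6R/B$ of the iterations $r$ fail at $v_r$. Since
$v_{r-1}\in N[v_r]$, the duration of the procedure at $v$ is at most $2R$ plus
the sum over $r$ of the duration of iteration $r$ at $v_r$.

There are at most $(2^{3g_{j+1}}+1)^R\,2^R=e^{O(U_j/B)}$ ways to choose the
walk and the set of failing iterations. For a fixed choice, take conditional
expectations one iteration at a time. A failing iteration contributes a factor
of $\exp(O(U_{j-1}\log B/B))$. Each of the at most $6R/B$ others contributes
$\exp(O(U_{j-1}\log B))$. As $RU_{j-1}=U_j$, the total is
$\exp(O(U_j\log B/B))$.
\end{proof}

\begin{corollary}\label{cor:unit}
If also $B^{k^2+2k}\ge\log\Delta$, then the event that $v$ is active at the
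end of the unit is rare at $v$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:reduce} applies with $j=k$, since $g_{k+1}=B^{k^2+2k}$. By
Observation~\ref{obs:cert}, a node with at most $2^{30kB}$ live neighbors
passes a certificate of length $B^2$ with probability $2^{-\Omega(B^4)}$. It
passes all $U_k/B^3$ of them with probability $2^{-\Omega(U_kB)}$. The
certificates take $O(U_k/B)$ ticks, so (R1)--(R3) complete the proof.
\end{proof}

\subsection{Accounting}

Let $T$ be any integer with $T\ge C(\log n+\log^{1+\epsilon}\Delta)$, where
$C$ is a sufficiently large constant. Put
\[
B_0=T^{1/((1+\epsilon)(k^2+2k))}\qquad\text{and}\qquad B_1=2T^{1/a}.
\]
Corollary~\ref{cor:unit} applies to all units with $B\ge B_0$. A unit that is
preceded by at most $T$ ticks of units in its generation has $B\le B_1$. By
\eqref{eq:k}, each of $B_0^a$, $B_1^{a-1}$, and $B_1\log\Delta$ is
$O(T^{1-c})$ for some constant $0<c<1/3$.

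\begin{lemma}\label{lem:active}
A given node $v$ is active at time $T$ with probability $e^{-\Omega(T)}$.
\end{lemma}
\begin{proof}
For each generation $\gamma$ that $v$ enters by time $T$, let $m_\gamma$ be
the number of its units that $v$ completes by time $T$. These units contain at
most $T$ ticks in total. By Lemma~\ref{lem:generations}, there are
$T^{O(\log T)}=e^{o(T)}$ possible sequences $(m_\gamma)$. Fix one.

Let $X_\gamma=0$ unless generation $\gamma$ starts and, in its idealized
version, $v$ is active after $m_\gamma$ units. In that case let
$X_\gamma=e^{\theta(W_\gamma+\tau_\gamma)}$. Here $W_\gamma$ is given by
Lemma~\ref{lem:first} with $K=\lceil T^{1.02}\rceil$, and $\tau_\gamma$ is the
time at $v$ from tick $1$ to the end of unit $m_\gamma+1$ of the idealized
generation. Suppose that $v$ is active at time $T$ with this sequence, and
that none of the negligible events of Lemma~\ref{lem:first} occurs. Then $v$
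spends at most $W_\gamma+\tau_\gamma$ of its first $T$ rounds in generation
$\gamma$, so $\prod_\gamma X_\gamma\ge e^{\theta T}$.

We bound the expectation of $X_\gamma$, given the earlier generations, one
segment at a time. The election, the units with $B<B_0$, the recruiting ticks,
and unit $m_\gamma+1$ are covered by Lemmas \ref{lem:ticks} and
\ref{lem:first}. Together they contribute a factor of
$\exp(O(T^{1-c}\log T))$. By Corollary~\ref{cor:unit}, every other unit
contributes $\exp(O(U\log B_0/B_0))$, where $U$ is its number of ticks.
Multiplying over the generations,
\[
\E\prod_\gamma X_\gamma\le
\exp\bigl(O(T^{1-c}\log^2T)+O(T\log B_0/B_0)\bigr)=e^{o(T)}.
\]
Markov's bound and a union bound over the sequences complete the proof.
\end{proof}

Each of the following statements now holds with probability
$1-e^{-\Omega(T)}$. The union bounds range over the $n$ nodes and over the
$O(T\log T)$ units or certificates that can start by time $T$.

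First, no node is active at time $T$, by Lemma~\ref{lem:active}.

Second, all nodes leave the first stage by time $2T+O(1)$. Indeed, a unit in
progress at time $T$ has $O(B_1^{a-1})$ ticks. By Lemma~\ref{lem:ticks}, it
lasts more than $T$ rounds at a given node with probability
$e^{-\theta T+o(T)}$.

Third, the graph of the second stage has degree at most $T2^{B_1^2}$. Each of
its nodes retired by failing a certificate of length at most $B_1^2$. All its
live neighbors took part in that certificate, because a neighbor of an active
node cannot leave. The bound therefore follows from
Observation~\ref{obs:cert}.

Finally, Theorem~\ref{thm:sweep} applies to this graph with
$\lambda=B_1^2+\log T$, since $a>400$ gives $\lambda^{100}=O(\sqrt T)$. By
\eqref{eq:sync}, all nodes are then decided by time $3T+O(1)$.

Since this holds for every $T\ge C(\log n+\log^{1+\epsilon}\Delta)$, the
protocol terminates with probability $1$, and its run-time is bounded both in
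expectation and with high probability. The transformations of \cite{ESW} carry
the bound over to the asynchronous environment.

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, there is an nFSM protocol with bounding
parameter $b=2$ that computes an MIS in every $n$-node graph of maximum degree
at most $\Delta$ with run-time $O(\log n+\log^{1+\epsilon}\Delta)$, in
expectation and with high probability.
\end{theorem}

\begin{remark*}
The term $\log n$ is necessary, by a standard symmetry argument
(cf.~\cite{KOSS}). Run any nFSM protocol synchronously on a perfect matching.
Two matched nodes with identical histories make the same random choice with at
least a constant probability. So for a small constant $c'>0$, each edge stays
symmetric for $c'\log n$ steps with probability at least $n^{-1/2}$,
independently of the other edges. With high probability some edge does, and
its endpoints cannot yet have a valid output. Hence, for every fixed
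$0<\eta<1$, the nFSM complexity of MIS on the graphs of degree at most
$2^{(\log n)^{1-\eta}}$ is $\Theta(\log n)$.
\end{remark*}

\end{document}
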